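\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PPF}{\textsf{PPF}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LPG}{\mathrm{LP}_{\mathrm{gen}}}
\newcommand{\LPM}{\mathrm{LP}_{\mathrm{mnl}}}
\newcommand{\policyrule}{\par\noindent\rule{\textwidth}{0.4pt}\par}

\title{A Short Proof of the Approximation Guarantees for Joint Inventory Placement, Assortment Personalization, and Order Fulfillment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retailer with several warehouses must place its stock, choose an assortment for each customer, and choose a warehouse for each order. Fadin, El Housni, and Topaloglu recently gave approximation guarantees for this joint problem, in a model with warehouse capacities, product supplies, and independent arrivals with known probabilities. Under the multinomial logit (MNL) model they obtain four constants, from $0.080$ to $0.199$, by submodular maximization followed by separate policies for stationary and non-stationary arrivals. We give a short, self-contained proof that uses no submodularity and has one policy for all four cases. We round one linear program, and the analysis involves only single units of inventory and pairs of units. Under MNL, the resulting placement and randomized policy achieve the factor $0.1585$, or $0.296$ when supplies are unlimited, without stationarity. For weakly substitutable choice models with an assortment optimization oracle, we derive both of their asymptotic guarantees from one application of Alaei's magician argument, which also removes the dependence of the ratio on the number of customer types.
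\end{abstract}

\section{Introduction}

An online retailer decides where its products are stored before it knows who will ask for them. Once the season begins, customers arrive one at a time. The retailer sees each customer's type, shows her a set of products, and ships her choice from a warehouse that holds it. The profit of a sale depends on the product, the customer type, and the warehouse. Storage at each warehouse and the supply of each product are limited. \citet{FET} introduced this joint \emph{placement}, \emph{personalization}, and \emph{fulfillment} problem, called \PPF. They proved constant-factor guarantees under the multinomial logit (MNL) model and asymptotically optimal guarantees under general choice models. Our purpose is to prove these guarantees more simply.

\paragraph{Fundamental challenges.}
Three obstacles stand in the way of a constant factor. First, the usual fluid relaxation may stock a tiny fraction of a unit of every product and still offer them all, so it cannot be rounded well. Second, the sales of one unit depend nonlinearly on which other units are available. Third, availabilities are dependent, both because supplies are shared across warehouses and because each sale changes later assortments. A standard valid inequality removes the first obstacle. For the other two, we use a sales rule under which a unit's loss to its competitors is bounded by a \emph{linear} function of their presence. The only dependence left to control is then between two units at a time.

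\subsection{Our Contributions}

Table~\ref{tab} compares the main results of \citet{FET}, their Theorems 4.1, 4.2, and 5.1, with what we prove. The model, the benchmark, and the computational assumptions are theirs, and are stated in Section~\ref{sec:form}.

\begin{table}[htbp]
\centering
\caption{Approximation ratios for \PPF.}\label{tab}
\small
\begin{tabular}{llcccc}
\toprule
& & \multicolumn{2}{c}{Stationary arrivals} & \multicolumn{2}{c}{Non-stationary arrivals}\\
\cmidrule(lr){3-4}\cmidrule(lr){5-6}
Choice model & & WH & WH+SPL & WH & WH+SPL\\
\midrule
General & Fadin et al. & \multicolumn{2}{c}{$1-2\delta$} & \multicolumn{2}{c}{$1-2\delta\sqrt m$}\\
& Theorem~\ref{thm:gen} & \multicolumn{2}{c}{$1-\delta$} & \multicolumn{2}{c}{$1-\delta$}\\
\midrule
MNL & Fadin et al. & $0.199$ & $0.158$ & $0.101$ & $0.080$\\
& Theorem~\ref{thm:mnl} & $0.296$ & $0.1585$ & $0.296$ & $0.1585$\\
\bottomrule
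\end{tabular}

\smallskip
\begin{minipage}{0.95\textwidth}\footnotesize
Supplies are unlimited in the WH columns and may be finite in the WH+SPL columns. The general rows assume weak substitutability and an assortment oracle. There are $n$ products, $m$ types, and $L$ warehouses, and $\delta=\max\{\sqrt{n/K^{\min}},\sqrt{L/C_{\min}}\}$, where $K^{\min}$ is the smallest capacity and $C_{\min}$ the smallest supply.
\end{minipage}
\end{table}

\paragraph{Comparison to prior work.}
The only earlier proof we know is the original one. For MNL, it reformulates the fluid program by duality, replaces it by a surrogate, and proves through a second dual that the surrogate is DR-submodular. It then invokes the submodular maximization algorithms of \citet{CCPV} and \citet{LSV}. Stationary and non-stationary arrivals receive different policies, the latter analyzed in three cases with numerically tuned parameters. Finally, a coupling converts these policies into ones that offer only products in stock. Our proof needs none of these steps. The only outside result it relies on is that linear programs can be solved in polynomial time.

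\paragraph{Asymptotic guarantee under general choice models (Section~\ref{sec:gen}).}
We keep the stocking rule that \citet{FET} use for stationary arrivals. Its safety stock is enough for the magician of \citet{Alaei} to make each product--warehouse pair available with probability exactly $1-\delta$ in every period. One argument thus replaces two, and inventory need not be reserved by customer type.

\paragraph{Constant-factor guarantee under the MNL choice model (Section~\ref{sec:mnl}).}
This is the main simplification, and it consists of three lemmas. An inequality in two integer variables shows that an explicit sales rule is feasible. A martingale shows that any set $U$ of stocked units can earn $\frac38R(U)-\frac5{64}Q(U)$, where $R$ is a sum over units and $Q$ is a sum over pairs. Finally, filling warehouse slots independently and trimming to the supplies gives, in expectation, $R\ge(1-1/e)\LPM$ and $Q\le\LPM$, where $\LPM$ bounds the optimum from above.

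\subsection{Related Literature}

\citet{Bai} introduced the submodular surrogate for one warehouse and revenues that depend only on the product. In that special case, \citet{Sun} obtain $\frac12(1-1/e)-\epsilon$, which exceeds our constants, and \citet{Feldman} reduce substitutable choice models to a static customization problem.

Two recent papers are closest to our method. \citet{EH} bound the sales probability of a product by its availability times its stand-alone choice probability, and use this to obtain the factor $1/2$ for static MNL customization and several other problems. \citet{Zhang} use a constraint of the same kind, copy by copy, for online assortment with a given inventory, and keep the copies independent by virtual discards. Our valid inequality is of this kind. Neither paper treats placement across warehouses.

Several other ingredients are known, and we reprove what we use. Prescribed MNL sales are realized by nested assortments as in \citet{Top} and \citet{GRS}. For substitutable models, the corresponding procedure is due to \citet{FNS} and \citet{GIU}; see \citet{ANN} for its use together with contention resolution. The rule and the geometric-tail argument in Lemma~\ref{lem:gate} are those of \citet{Alaei}. Dividing a target rate by a survival probability, and exploiting negative dependence among surviving items, are familiar in online matching \citep{Ezra,Brav}. Sampling and then trimming is the method of alterations \citep{BKNS}, and the bin argument for \eqref{eq:bins} also appears in \citet{FET}. What we believe to be new is the sales rule of Lemma~\ref{lem:rule} and its use, with martingale weights, to reduce the joint problem to pairs of units.

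\subsection{Outline}

Section~\ref{sec:form} states the model and Section~\ref{sec:fluid} gives the linear programs. Sections~\ref{sec:gen} and~\ref{sec:mnl}, which are independent of each other, treat general choice models and the MNL model. Section~\ref{sec:concl} concludes. The appendices contain the deferred proofs and also recover the fixed-placement guarantees of \citet{FET}.

\section{Problem Formulation}\label{sec:form}

Let $\mathcal N$, $\mathcal M$, and $\mathcal L$ be the sets of $n$ products, $m$ customer types, and $L$ warehouses. In each period $t=1,\dots,T$, at most one customer arrives, and a customer of type $j$ arrives with known probability $\lambda_{jt}$. Arrivals are \emph{stationary} if $\lambda_{jt}$ does not depend on $t$. Put $\tau_j=\sum_t\lambda_{jt}$, and discard types with $\tau_j=0$.

A type-$j$ customer who is shown $S\subseteq\mathcal N$ buys at most one product. She buys $i$ with probability $\phi_{ij}(S)$, which is zero for $i\notin S$. Arrivals and choices are independent across periods. The choice model is \emph{weakly substitutable}: $\phi_{ij}(A)\ge\phi_{ij}(S)$ whenever $i\in A\subseteq S$. In the MNL model there are weights $v_{ij}\ge0$ such that
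\[
\phi_{ij}(S)=\frac{v_{ij}}{1+v_j(S)}\quad(i\in S),\qquad\text{where } v_j(S)=\sum_{k\in S}v_{kj}.
\]
Shipping product $i$ to type $j$ from warehouse $\ell$ uses one unit and earns $r^\ell_{ij}$, which may be negative.

A \emph{placement} is a vector of nonnegative integers $c_i^\ell$ with $\sum_i c_i^\ell\le K^\ell$ for every warehouse and $\sum_\ell c_i^\ell\le C_i$ for every product. The capacities $K^\ell$ and supplies $C_i$ are positive integers, and $C_i=\infty$ is allowed. Write $K^{\min}=\min_\ell K^\ell$ and $C_{\min}=\min_iC_i$. A policy is \emph{inventory-aware} if it shows only products in stock and fulfills every order. The \PPF\ problem asks for a placement and an inventory-aware policy of maximum expected profit, denoted by $\OPT$.

Like \citet{FET}, we compare against the optimum $\OPT^*\ge\OPT$ of the relaxed problem in which the firm may show any product and decline any order. We also use their computational conventions. Policies may randomize, and polynomial time means polynomial in $n,m,L,T$ and the length of the numerical data. For a general choice model, we can evaluate $\phi$ and have an oracle that maximizes $\sum_i\rho_i\phi_{ij}(S)$ over $S$ for given rewards $\rho_i$.

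\section{Fluid Approximations and Attainable Sales}\label{sec:fluid}

\subsection{Fluid Approximations}

Let $x_i^\ell$ represent stock, and let $y_{ij}^\ell$ represent the sales of product $i$ from warehouse $\ell$ per type-$j$ arrival. Both of our programs maximize $\sum_{i,j,\ell}\tau_jr_{ij}^\ell y_{ij}^\ell$ over $x,y\ge0$ subject to
\begin{equation}\label{eq:stock}
\sum_i x_i^\ell\le K^\ell\quad\forall\ell,\qquad
\sum_\ell x_i^\ell\le C_i\quad\forall i,\qquad
\sum_j\tau_jy_{ij}^\ell\le x_i^\ell\quad\forall i,\ell.
\end{equation}
The program $\LPG$ is the joint fluid relaxation of \citet{FET}. It also chooses a distribution $w_j$ over assortments for each type, and requires
\begin{equation}\label{eq:gen}
\sum_\ell y_{ij}^\ell\le\sum_Sw_j(S)\phi_{ij}(S)\qquad\forall i,j.
\end{equation}
The assortment oracle separates its dual, so the ellipsoid method finds an optimal solution of polynomial support.

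For the MNL model, define
\[
b_j(i,k)=\begin{cases}1+1/v_{ij}&\text{if $k=i$ and $v_{ij}>0$},\\ 1&\text{otherwise.}\end{cases}
\]
In place of \eqref{eq:gen}, the program $\LPM$ fixes $y_{ij}^\ell=0$ whenever $v_{ij}=0$, and requires
\begin{align}
\sum_{k,\ell}b_j(i,k)\,y_{kj}^\ell&\le1\qquad\ \forall i,j,\label{eq:mnl}\\
b_j(i,i)\,y_{ij}^\ell&\le x_i^\ell\qquad\forall i,j,\ell.\label{eq:cut}
\end{align}
This program has polynomial size. Constraint \eqref{eq:cut} is the valid inequality mentioned in the introduction. In either program, lowering an entry of $y$ preserves feasibility, so every optimal solution has $r_{ij}^\ell y_{ij}^\ell\ge0$.

\begin{lemma}\label{lem:lp}
We have $\OPT^*\le\LPG$. Under the MNL model, we also have $\OPT^*\le\LPM$.
\end{lemma}

\begin{proof}
Take any placement $c$ and any policy for the relaxed problem. Let $x=c$, let $\tau_jy_{ij}^\ell$ be the expected number of units of $i$ shipped from $\ell$ to type $j$, and let $\tau_jw_j(S)$ be the expected number of times type $j$ is shown $S$. The objective equals the expected profit. Constraints \eqref{eq:stock} and \eqref{eq:gen} hold because every shipped unit was both stocked and chosen.

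Under MNL, products of weight zero are never chosen, and every assortment satisfies
\[
\sum_kb_j(i,k)\phi_{kj}(S)\le\frac{v_j(S)+1}{1+v_j(S)}=1.
\]
Together with \eqref{eq:gen}, this gives \eqref{eq:mnl}. If $c_i^\ell\ge1$, then \eqref{eq:cut} follows from \eqref{eq:mnl}. If $c_i^\ell=0$, then both sides of \eqref{eq:cut} vanish.
\end{proof}

\subsection{Attainable Sales Probabilities}

Call $q\in\mathbb R_+^n$ \emph{attainable} for type $j$ if we can sample, in polynomial time, an assortment contained in $\{i:q_i>0\}$ from which the customer buys each product $i$ with overall probability exactly $q_i$. The following known facts are proved in Appendix~\ref{app:att}.

\begin{lemma}\label{lem:att}
A vector $q\ge0$ is attainable for type $j$ in each of these cases.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item The model is MNL, $q_i=0$ whenever $v_{ij}=0$, and $\sum_kb_j(i,k)q_k\le1$ for all $i$.
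\item We are given a distribution $w$ of polynomial support with $q_i\le\sum_Sw(S)\phi_{ij}(S)$ for all $i$.
\end{enumerate}
\end{lemma}

Our policies prescribe a sales probability for each \emph{source} of a product, meaning a warehouse or an individual unit. If the totals by product are attainable, we sample the assortment and pick a source for each offered product in proportion to the prescribed probabilities. Each source then sells with exactly its prescribed probability. Such a policy is inventory-aware provided that it prescribes zero to exhausted sources.

\section{Approximation Algorithm for \PPF\ Under a General Choice Model}\label{sec:gen}

\begin{theorem}\label{thm:gen}
Let $\delta=\max\{\sqrt{n/K^{\min}},\sqrt{L/C_{\min}}\}$. Under a weakly substitutable choice model with an assortment oracle, and with stationary or non-stationary arrivals, we can compute in polynomial time a placement and a randomized inventory-aware policy with expected profit at least $(1-\delta)\OPT^*$.
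\end{theorem}

\subsection{Rationing a Single Product--Warehouse Pair}

Fix $\gamma\in(0,1)$ and $p_1,\dots,p_T\in[0,1]$. Consider a source that is either open or closed in each period. If it is open in period $t$, it makes a sale with probability $p_t$, whatever the history. If it is closed, it makes none. Let $W_t$ count the sales before period $t$, and put
\[
F_t(k)=\mathbb P(W_t\le k),\qquad G_t(k)=\min\{F_t(k),\gamma\}.
\]
The magician's rule opens the source on the lowest $\gamma$-quantile of $W_t$. That is, when $W_t=k$, it opens with probability
\begin{equation}\label{eq:gate}
\frac{G_t(k)-G_t(k-1)}{F_t(k)-F_t(k-1)}.
\end{equation}
The source is therefore open with probability exactly $\gamma$ in every period, and the rule can be computed from the recursion
\begin{equation}\label{eq:rec}
F_{t+1}(k)=F_t(k)-p_t\bigl(G_t(k)-G_t(k-1)\bigr).
\end{equation}
The next lemma, proved in Appendix~\ref{app:gate}, says how much stock the rule needs.

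\begin{lemma}\label{lem:gate}
If a positive integer $c$ satisfies $c\ge\gamma\sum_tp_t+\sum_{h=1}^c\gamma^h$, then the source is never open when $W_t\ge c$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:gen}}

\paragraph{Choosing the Stocking and Dynamic Policy.}
If $\delta\ge1$, stock nothing. Otherwise, let $\gamma=1-\delta$, take an optimal solution $(x,y,w)$ of $\LPG$, and set $c_i^\ell=\lfloor\gamma x_i^\ell+1/\delta\rfloor\ge1$. This is a placement, since the definition of $\delta$ gives
\[
\sum_ic_i^\ell\le\gamma K^\ell+n/\delta\le K^\ell,\qquad
\sum_\ell c_i^\ell\le\gamma C_i+L/\delta\le C_i.
\]

\policyrule
\noindent\textbf{Policy 1: Rationing Policy.} In each period $t$:
\begin{enumerate}[nosep]
\item Before the arrival, open or close each pair $(i,\ell)$ by rule \eqref{eq:gate}, with $p_t=\sum_j\lambda_{jt}y_{ij}^\ell$.
\item If type $j$ arrives, sell from each open pair $(i,\ell)$ with probability $y_{ij}^\ell$, and never from a closed pair.
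\end{enumerate}
\policyrule

\paragraph{Performance Analysis.}
Step 2 is possible by \eqref{eq:gen} and Lemma~\ref{lem:att}(b). Imagine first that stock is unlimited. An open pair sells with probability $p_t$ regardless of the history and of the other pairs, so its sales follow the process of Lemma~\ref{lem:gate}. By \eqref{eq:stock}, we have $\sum_tp_t\le x_i^\ell$, and
\[
c_i^\ell>\gamma x_i^\ell+\frac1\delta-1=\gamma x_i^\ell+\sum_{h\ge1}\gamma^h.
\]
The lemma shows that the pair is open only when fewer than $c_i^\ell$ units have been sold. Hence the policy is inventory-aware under the placement $c$. Each pair is open with probability $\gamma$ in each period, so the expected profit is
\[
\gamma\sum_{t,i,j,\ell}\lambda_{jt}r_{ij}^\ell y_{ij}^\ell=(1-\delta)\LPG\ge(1-\delta)\OPT^*.\tag*{\qedsymbol}
\]

\section{Constant Factor Approximation for \PPF\ Under the MNL Choice Model}\label{sec:mnl}

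\begin{theorem}\label{thm:mnl}
Under the MNL model, with stationary or non-stationary arrivals, a deterministic polynomial-time algorithm computes a placement and a randomized inventory-aware policy with expected profit at least $0.1585\,\OPT^*$. If all product supplies are unlimited, the expected profit is at least $0.296\,\OPT^*$.
\end{theorem}

This implies all four cases of Theorem 5.1 of \citet{FET}. With supply constraints, their factors are $0.0805-\epsilon$ and $\frac14(1-1/e)-\epsilon$, both below $0.1581$. Without them, their factors are $0.161(1-1/e)$ and $\frac12(1-1/e)^2$, both below $0.2$.

\subsection{A Quadratic Surrogate for the Expected Profit}

No warehouse needs more than $T$ units of any product, so we may assume that $K^\ell\le nT$. Fix an optimal solution $(x,y)$ of $\LPM$. We stock only pairs with $x_i^\ell>0$; the other pairs have $y_{ij}^\ell=0$.

We treat the units of inventory individually. For a unit $u$ of product $i$ at warehouse $\ell$, put $r_{uj}=r_{ij}^\ell$ and $a_{uj}=y_{ij}^\ell/x_i^\ell$. Thus $a_{uj}$ is the rate at which the fluid solution sells this unit to type $j$. As an argument of $b_j$, a unit stands for its product. By \eqref{eq:stock}, \eqref{eq:cut}, and optimality,
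\begin{equation}\label{eq:unit}
\sum_j\tau_ja_{uj}\le1,\qquad b_j(u,u)\,a_{uj}\le1,\qquad r_{uj}a_{uj}\ge0.
\end{equation}
Let $R_u=\sum_j\tau_jr_{uj}a_{uj}$. For a finite set $U$ of units, define
\[
R(U)=\sum_{u\in U}R_u,\qquad
Q(U)=\sum_{u\in U}\sum_j\tau_jr_{uj}a_{uj}\sum_{u'\in U\setminus\{u\}}b_j(u,u')\,a_{u'j}.
\]
The first quantity is the fluid value of the units, and the second measures their competition for customers. The theorem follows from two lemmas.

\begin{lemma}[Policy]\label{lem:policy}
If the set $U$ is stocked, then Policy 2 below is inventory-aware and has expected profit at least $\frac38R(U)-\frac5{64}Q(U)$.
\end{lemma}

\begin{lemma}[Placement]\label{lem:place}
We can sample a set $U$ of units that respects all capacities and supplies and satisfies $\E[R(U)]\ge(1-1/e)\LPM$ and $\E[Q(U)]\le\LPM$. If all supplies are unlimited, then $\E[R(U)]=\LPM$.
\end{lemma}

\subsection{The Assortment and Fulfillment Policy}

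We first serve a single customer. Each unit $u$ asks for a sales probability $\alpha_u$ that it could attain alone. It receives three fifths of its request, less a penalty that is linear in the other requests.

\begin{lemma}[Sales Rule]\label{lem:rule}
Fix a type $j$ and write $b=b_j$. Suppose that $0\le b(u,u)\alpha_u\le1$ for all $u\in U$, and let
\begin{equation}\label{eq:rule}
q_u=\frac{\alpha_u}{5}\Bigl(3-\sum_{u'\ne u}b(u,u')\,\alpha_{u'}\Bigr)^+.
\end{equation}
Then $\sum_ub(i,u)\,q_u\le1$ for every product $i$.
\end{lemma}

\begin{proof}
Among the units with $q_u>0$, let $A$ contain those of product $i$ and let $B$ contain the rest. Put $s_u=b(i,u)\alpha_u\in[0,1]$. If $u\in A$, then $b(u,u')\alpha_{u'}=s_{u'}$ for every $u'$. If $u,u'\in B$, then $b(u,u')\alpha_{u'}\ge\alpha_{u'}=s_{u'}$. Dropping some penalty terms, we obtain
\[
5\sum_ub(i,u)q_u\le\sum_{u\in A}s_u\Bigl(3-\sum_{u'\in(A\cup B)\setminus\{u\}}s_{u'}\Bigr)+\sum_{u\in B}s_u\Bigl(3-\sum_{u'\in B\setminus\{u\}}s_{u'}\Bigr).
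\]
The right side is affine in each $s_u$, so its maximum over the unit cube is attained at a zero-one vector. If that vector has $g$ ones in $A$ and $h$ ones in $B$, the value is
\[
g(4-g-h)+h(4-h)=4(g+h)-\tfrac34(g+h)^2-\tfrac14(g-h)^2\le\tfrac{16}3.
\]
Since this value is an integer, it is at most $5$.
\end{proof}

Over time, a unit raises its requests to compensate for the chance that it would already have been sold.

\policyrule
\noindent\textbf{Policy 2: Reweighting Policy.} Each $u\in U$ starts with weight $z_u=5/8$. In each period $t$:
\begin{enumerate}[nosep]
\item For every type $j$, compute $q_{uj}$ from \eqref{eq:rule} with $\alpha_u=z_ua_{uj}$. Put $p_u=\sum_j\lambda_{jt}q_{uj}$.
\item If type $j$ arrives, sell each unit $u$ with probability $q_{uj}$.
\item If a unit was sold, set its weight to zero. For every other unit, replace $z_u$ by $z_u/(1-p_u)$, whether or not a customer arrived.
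\end{enumerate}
\policyrule

\begin{proof}[Proof of Lemma~\ref{lem:policy}]
\emph{Feasibility.} We show by induction that all weights are at most $1$. While this holds, Step 2 is possible by \eqref{eq:unit} and Lemmas~\ref{lem:rule} and~\ref{lem:att}(a). Moreover, $p_u\le\frac35z_u\sum_j\lambda_{jt}a_{uj}<1$. For a unit that remains unsold, Step 3 lowers $1/z_u$ by $p_u/z_u\le\frac35\sum_j\lambda_{jt}a_{uj}$. By \eqref{eq:unit}, these decreases total at most $\frac35$. Hence $1/z_u\ge\frac85-\frac35=1$, which completes the induction. Sold units have weight zero and are never used again, so the policy is inventory-aware.

\emph{Profit.} Condition on the history before period $t$, and let $\tilde z$ denote the weights after that period. Unit $u$ is sold with probability $p_u$, and at most one unit is sold. Therefore $\tilde z_u$ has conditional mean $z_u$. For $u\ne u'$, the product $\tilde z_u\tilde z_{u'}$ has conditional mean
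\[
z_uz_{u'}\,\frac{1-p_u-p_{u'}}{(1-p_u)(1-p_{u'})}\le z_uz_{u'}.
\]
It follows that $\E[z_u]=\frac58$ and $\E[z_uz_{u'}]\le\frac{25}{64}$ in every period. Removing the positive part in \eqref{eq:rule} and taking expectations gives, in every period,
\begin{equation}\label{eq:rate}
\E[q_{uj}]\ge a_{uj}\Bigl(\frac38-\frac5{64}\sum_{u'\ne u}b_j(u,u')\,a_{u'j}\Bigr).
\end{equation}
Both sides vanish if $r_{uj}<0$. Multiply by $\lambda_{jt}r_{uj}$ and sum over $t$, $j$, and $u$.
\end{proof}

\subsection{The Stocking Plan}

\begin{proof}[Proof of Lemma~\ref{lem:place}]
Divide warehouse $\ell$ into $K^\ell$ slots. Independently, each slot draws one unit of product $i$ with probability $x_i^\ell/K^\ell$, and stays empty with the remaining probability. Let $D$ be the set of drawn units. For each product $i$, keep the $C_i$ drawn units with the largest $R_u$, or all of them if there are fewer. The kept set $U$ respects all capacities and supplies.

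In expectation, $D$ contains $x_i^\ell$ units of each pair $(i,\ell)$, so $\E[R(D)]=\LPM$. Now condition on one slot drawing a unit $u$ of product $i$. The other slots are unaffected, so the innermost sum in the definition of $Q(D)$ has conditional mean at most $\sum_{k,\ell}b_j(i,k)y_{kj}^\ell$. This is at most $1$ by \eqref{eq:mnl}. Since all terms of $Q$ are nonnegative,
\[
\E[Q(U)]\le\E[Q(D)]\le\E[R(D)]=\LPM.
\]

It remains to bound the value lost in trimming. Nothing is lost for a product with unlimited supply. For the other products, we use the following fact. If $N$ is a sum of independent Bernoulli variables and $C\ge\E[N]$ is a positive integer, then
\begin{equation}\label{eq:bins}
\E[\min\{C,N\}]\ge C\bigl(1-e^{-\E[N]/C}\bigr)\ge(1-1/e)\,\E[N].
\end{equation}
To see this, throw each success independently into one of $C$ equally likely bins. At most $\min\{C,N\}$ bins are occupied, and each bin is empty with probability at most $e^{-\E[N]/C}$. This gives the first inequality, and concavity gives the second.

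Let $N_i(\theta)$ count the drawn units of product $i$ with $R_u>\theta$. It is a sum of independent Bernoulli variables, one for each slot, and its mean is at most $\sum_\ell x_i^\ell\le C_i$. Moreover,
\begin{equation}\label{eq:layers}
R(D)=\sum_i\int_0^\infty N_i(\theta)\,d\theta,\qquad
R(U)=\sum_i\int_0^\infty\min\{C_i,N_i(\theta)\}\,d\theta.
\end{equation}
Applying \eqref{eq:bins} under the integral gives $\E[R(U)]\ge(1-1/e)\LPM$.
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{thm:mnl}}

Stock the set $U$ of Lemma~\ref{lem:place} and run Policy 2. By Lemma~\ref{lem:policy}, the expected profit is at least $\LPM$ times
\[
\frac38\Bigl(1-\frac1e\Bigr)-\frac5{64}>0.1589,\qquad\text{or}\qquad\frac38-\frac5{64}>0.2968\quad\text{with unlimited supplies.}
\]
By Lemma~\ref{lem:lp}, we have $\LPM\ge\OPT^*$. Appendix~\ref{app:final} supplies two routine implementation steps. It rounds the weights so that they have polynomial length, which leaves the stated constants, and it fixes the slots by conditional expectations. \qed

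\section{Conclusion}\label{sec:concl}

The MNL guarantees for \PPF\ follow from one linear program and an analysis of pairs of units, and the asymptotic guarantees follow from one rationing rule. Neither argument uses stationarity. We have not tried to optimize the MNL constants. For example, the bound $Q(U)\le Q(D)$ charges for competition from units that were never stocked. We do not settle the question of \citet{FET} whether an assortment oracle alone permits a constant factor for general choice models.

\appendix

\section{Proof of Lemma~\ref{lem:att}}\label{app:att}

We omit the index $j$.

(a) Put $\theta_i=q_i/v_i$, with $\theta_i=0$ if $v_i=0$. For $0\le\theta<\max_i\theta_i$, offer $S_\theta=\{i:\theta_i>\theta\}$ with density $1+v(S_\theta)$. The total mass is $\max_i\theta_i+\sum_kq_k$, which is at most $1$ by hypothesis. Offer the empty set with the remaining probability. Product $i$ is bought with probability $\int_0^{\theta_i}v_i\,d\theta=q_i$. At most $n$ distinct nonempty sets occur, and each lies in the support of $q$.

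(b) Write $q_i=\rho_i\sum_Sw(S)\phi_i(S)$ with $\rho_i\in[0,1]$, taking $\rho_i=0$ when $q_i=0$. After drawing $S$ from $w$, it suffices to attain the vector $q'_i=\rho_i\phi_i(S)$. We maintain $0\le q'_i\le\mu\phi_i(S)$ for all $i$, where $q'$ is the remaining target and $\mu$ is the unassigned probability, initially $1$.

While $q'\ne0$, let $A\subseteq S$ be its support, and assign to $A$ the probability $\theta=\min_{i\in A}q'_i/\phi_i(A)$. Since $\phi_i(A)\ge\phi_i(S)>0$ for $i\in A$, we have $\theta\le\mu$ and
\[
0\le q'_i-\theta\phi_i(A)\le(\mu-\theta)\phi_i(S)\qquad\text{for all }i.
\]
Thus the invariant holds for the new target and for $\mu-\theta$, and the support has shrunk. After at most $n$ steps the target is zero, and we give the unassigned probability to the empty set. \qed

\section{Proof of Lemma~\ref{lem:gate}}\label{app:gate}

We first show by induction on $t$ that
\begin{equation}\label{eq:tail}
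G_t(k-1)\le\gamma F_t(k)\qquad\text{for all }k\ge0.
\end{equation}
This is clear for $t=1$ and for $k=0$. Assume it for $t$, and let $k\ge1$. If $F_t(k-1)\ge\gamma$, then \eqref{eq:tail} gives $F_t(k)=1$ and \eqref{eq:rec} gives $F_{t+1}(k)=1$, which suffices. Otherwise, $G_t=F_t$ at $k-1$ and at $k-2$, so
\begin{align*}
G_{t+1}(k-1)\le F_{t+1}(k-1)&=(1-p_t)F_t(k-1)+p_tF_t(k-2)\\
&\le\gamma\bigl[(1-p_t)F_t(k)+p_tF_t(k-1)\bigr]\le\gamma F_{t+1}(k).
\end{align*}

Now suppose that $F_t(c-1)<\gamma$ for some $t$. Then \eqref{eq:tail} gives $F_t(c-h)<\gamma^h$ for $h=1,\dots,c$. Hence
\[
\gamma\sum_{s<t}p_s=\E[W_t]\ge\sum_{h=1}^c\bigl(1-F_t(c-h)\bigr)>c-\sum_{h=1}^c\gamma^h,
\]
contrary to the hypothesis. So $F_t(c-1)\ge\gamma$ for all $t$, and the numerator of \eqref{eq:gate} vanishes for every $k\ge c$. \qed

\section{Final Details of the Proof of Theorem~\ref{thm:mnl}}\label{app:final}

\paragraph{Precision.}
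After Step 3 of Policy 2, round every weight down to a multiple of $1/(1000T)$. Rounding down can only increase $1/z_u$, and a weight of zero stays zero, so the feasibility argument is unchanged. The bound $\E[z_uz_{u'}]\le\frac{25}{64}$ also persists, and now $\E[z_u]\ge\frac58-\frac1{1000}=0.624$. Thus \eqref{eq:rate} and Lemma~\ref{lem:policy} hold with $\frac35\cdot0.624=0.3744$ in place of $\frac38$. There are at most $nLT$ units, so each period takes polynomial time.

\paragraph{A deterministic placement.}
Given the draws, the expected profit is at least $\Phi=0.3744\,R(U)-\frac5{64}Q(D)$. The proof of Lemma~\ref{lem:place} shows that $\E[\Phi]$ is at least $\LPM$ times
\[
0.3744\,(1-1/e)-\tfrac5{64}>0.1585,\qquad\text{or}\qquad0.3744-\tfrac5{64}>0.296\quad\text{with unlimited supplies.}
\]
Fix the slots one at a time, each time choosing an outcome that maximizes the conditional expectation of $\Phi$. The final value of $\Phi$ is at least $\E[\Phi]$.

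These conditional expectations are computable in polynomial time. The quantity $Q(D)$ is a sum over pairs of independent slots. For $R(U)$, use \eqref{eq:layers}. For each product, the integrand changes at no more than $L$ values of $\theta$, and the distribution of $N_i(\theta)$ is a convolution of Bernoulli distributions. \qed

\section{Guarantees for a Fixed Placement}

Theorems 3.1 and 3.2 of \citet{FET} concern a given nonzero placement $c$ under a general choice model. With $c_{\min}$ the smallest positive entry of $c$, their ratios are $\max\{1-1/e,\,1-1/\sqrt{c_{\min}}\}$ for stationary arrivals and $\max\{0.322,\,1-(m+1)/\sqrt{c_{\min}}\}$ otherwise. We did not need these results, but they follow from the same tools.

Solve $\LPG$ with $x$ fixed to $c$. By the proof of Lemma~\ref{lem:lp}, its value bounds the profit of every policy for the relaxed problem under $c$. Pairs with no stock have $y_{ij}^\ell=0$ and can be ignored. Every other pair has $\sum_tp_t\le c_i^\ell$, so Lemma~\ref{lem:gate} applies whenever $\sum_{h=1}^{c_i^\ell}\gamma^h\le(1-\gamma)c_i^\ell$. This holds for $\gamma=\frac12$, because each term is at most $\frac12$. It also holds for $\gamma=1-1/\sqrt{c_{\min}}$, because the sum is then at most $\sqrt{c_{\min}}$. Policy 1 therefore achieves $\max\{\frac12,\,1-1/\sqrt{c_{\min}}\}$ without stationarity.

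For stationary arrivals, we may instead keep each pair open whenever it has stock. Its expected sales to type $j$ are then $\tau_jy_{ij}^\ell$ times the average over periods of its in-stock probability, and this factor does not depend on $j$. Its total sales are distributed as $\min\{c_i^\ell,N\}$, where $N$ is binomial with mean $\sum_j\tau_jy_{ij}^\ell\le c_i^\ell$. By \eqref{eq:bins}, the common factor is at least $1-1/e$, and hence so is the ratio of this policy.

\end{document}
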